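\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\LIM}{LIM}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}
\title[A von Neumann inequality and a transference principle]{A Sharp von Neumann Inequality and a Transference Principle for Nearly Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H25; 47H09; 47H10; 47A35}
\keywords{Nearly nonexpansive mapping; nonlinear ergodic theorem; von Neumann inequality; summation method; prime numbers}

\begin{abstract}
We compare the powers of a nonexpansive mapping in a Hilbert space with those of a linear operator. First, a convex combination of the first $N$ points of an orbit of diameter $D$ lies within $11D\sqrt{\eps}$ of their Ces\`aro mean, where $\eps$ is the corresponding error for rotations of the unit circle. The exponent $1/2$ is optimal. Second, every bounded orbit differs from an orbit of an affine isometry by a weakly null sequence. Both results extend to nearly nonexpansive mappings on arbitrary domains. As a consequence, Baillon's nonlinear ergodic theorem holds for a summation method if and only if it holds for rotations of the plane. In particular, the averages along polynomials and along the primes converge weakly, and the averages along the primes converge strongly exactly when the Ces\`aro means do.
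\end{abstract}

\maketitle

\section{Introduction}

In what follows $H$ is a real Hilbert space, $C$ is a nonempty subset of $H$ and $\TT$ is the unit circle of the complex plane. Closedness and convexity of $C$ are assumed only where this is stated. Following Sahu \cite{Sahu}, we call $T:C\to C$ \emph{nearly nonexpansive} if there are numbers $a_n\ge 0$ with $a_n\to0$ and
\begin{equation}\label{nearly}
\|T^nx-T^ny\|\le \|x-y\|+a_n,\qquad x,y\in C,\ n\ge1.
\end{equation}
We always take $\{a_n\}$ nonincreasing, which is no restriction. The case $a_n=0$ is that of nonexpansive mappings. The class also contains the asymptotically nonexpansive mappings of bounded sets, as well as discontinuous mappings. If one orbit $\{T^nx\}$ is bounded, then all orbits are.

Karahan and \"Ozdemir \cite{KO} studied a variational inequality over the fixed point set of such a mapping by means of the scheme
\[
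y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad
x_{n+1}=P_C\left[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T^ny_n\right].
\]
The power $T^n$ appears because \eqref{nearly} is effective only for large $n$. To control it, they assume among other things that
\begin{equation}\label{ar}
\|T^nx-T^{n-1}x\|\to0,\qquad x\in C.
\end{equation}
This excludes even a nontrivial rotation of a disc. Two questions therefore lie behind their method. How do the powers $T^n$ behave when \eqref{ar} is dropped? Which combinations of them lead to a fixed point?

To make the second question precise, call a real matrix $(c_{nj})_{n\ge1,\,j\ge0}$ a \emph{summation method} if $\sup_n\sum_j|c_{nj}|<\infty$ and $\lim_nc_{nj}=0$ for every $j$. Consider
\begin{equation}\label{means}
\sum_{j\ge0}c_{nj}T^jx\qquad\text{and}\qquad f_n(z)=\sum_{j\ge0}c_{nj}z^j,\quad z\in\TT.
\end{equation}
In 1975, Baillon \cite{Baillon} proved that the Ces\`aro means of a bounded orbit of a nonexpansive mapping of a closed convex set converge weakly to a fixed point. Br\'ezis and Browder \cite{BB}, Bruck \cite{Bruck} and Reich \cite{Reich} extended this to strongly regular methods, that is, to those with
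\begin{equation}\label{sr}
f_n(1)\to1\qquad\text{and}\qquad \sum_j|c_{n,j+1}-c_{nj}|\to0.
\end{equation}
Asymptotically nonexpansive mappings were treated by Hirano and Takahashi \cite{HT}, and convexity of the domain was removed by Djafari Rouhani \cite{DR}. Condition \eqref{sr} rules out the averages along the squares and along the primes, for which the sum in \eqref{sr} tends to $2$.

Much more is known for a linear contraction $T$. There the means \eqref{means} converge as soon as $f_n$ converges pointwise on $\TT$; see Blum and Eisenberg \cite{BE} and Eisner and Lin \cite{EL}. The quantitative counterpart of this fact is von Neumann's inequality \cite{vN},
\begin{equation}\label{vn}
\Big\|\sum_{j<N}c_jT^jx\Big\|\le\|x\|\,\max_{z\in\TT}\Big|\sum_{j<N}c_jz^j\Big|.
\end{equation}
Both statements say that it is enough to test rotations of the plane.

\begin{remark}\label{known}
Nonlinear orbits are known to resemble isometric ones under extra hypotheses. One is relative compactness of the orbit \cite{Edelstein,DS}. Another is that $\|T^{n+h}x-T^nx\|$ converges uniformly in $h$, as it does for odd mappings \cite{Bruck,RS,Wittmann}. Each of them forces the Ces\`aro means to converge strongly, and this can fail even for firmly nonexpansive mappings \cite{BT}.
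\end{remark}

We show that rotations remain a complete test without such hypotheses. Theorem~\ref{A} is a nonlinear form of \eqref{vn} for averages. It has a square root on the right-hand side, and Theorem~\ref{B} shows that the square root is optimal. Theorem~\ref{C} answers the first question above: there are a point $p$, an orthogonal operator $U$ and a nonexpansive mapping $R$ such that
\[
T^nx-p-U^nRx\wto0,\qquad x\in C.
\]
Corollary~\ref{c1} answers the second by replacing \eqref{sr} with a necessary and sufficient condition. We then obtain ergodic theorems along polynomials and primes, a norm estimate for M\"obius weights, and a criterion for strong convergence along the primes. We have not found these statements in the published literature, even for nonexpansive mappings of closed convex sets.

\section{Preliminaries}

The symbol $\wto$ denotes weak convergence, and $\LIM$ is a fixed Banach limit. An orthogonal operator is a surjective linear isometry. A mapping $T$ is demicontinuous if $x_n\to x$ implies $Tx_n\wto Tx$. Sums written over $j<N$ start at $j=0$. We put $e(\theta)=e^{2\pi i\theta}$. The Fej\'er kernel $F_m(\theta)=\sum_{|j|<m}(1-|j|/m)e(j\theta)$ satisfies
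\begin{equation}\label{fejer}
F_m\ge0,\quad F_m(0)=m,\quad \int_0^1F_m=1,\quad \sum_{k<n}F_m\Big(\theta+\frac kn\Big)=n\ \ \text{if } m\le n.
\end{equation}
From \eqref{nearly} we get
\begin{equation}\label{sq}
\|T^tx-T^ty\|^2\le\|x-y\|^2+2Ma_t
\end{equation}
whenever both distances are at most $M$.

The first lemma uses the barycenter of an orbit, a standard device; compare Takahashi \cite{Takahashi}.

\begin{lemma}\label{center}
Let $T:C\to C$ be nearly nonexpansive with bounded orbits. Fix $z\in C$ and define $p\in H$ by $\ip ph=\LIM_j\ip{T^jz}h$ for $h\in H$. For all $x,y\in C$ there are numbers $\delta_m=\delta_m(x,y)$, decreasing to $0$, such that
\begin{equation}\label{mono}
\ip{T^{i+t}x-p}{T^{j+t}y-p}\ge\ip{T^ix-p}{T^jy-p}-\delta_m,\qquad i,j,t\ge m.
\end{equation}
If $C$ is closed and convex and $T$ is demicontinuous, then $Tp=p$.
\end{lemma}

\begin{proof}
The function $G(h)=\LIM_j\|h-T^jz\|^2$ satisfies $G(h)=\|h-p\|^2+G(p)$. By \eqref{sq} and the shift invariance of $\LIM$, we have $G(T^{i+t}x)\le G(T^ix)+2Ma_t$ for some $M$. Hence $\limsup_nG(T^nx)\le G(T^ix)$ for every $i\ge0$. It follows that $\|T^nx-p\|$ converges for every $x\in C$. Now \eqref{mono} follows from \eqref{sq} and the identity $2\ip uv=\|u\|^2+\|v\|^2-\|u-v\|^2$.

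If $C$ is closed and convex, then $p\in C$. Taking $x=p$ and $i=0$ gives $T^np\to p$. Demicontinuity gives $T^{n+1}p\wto Tp$, so $Tp=p$.
\end{proof}

The next lemma follows from the spectral theorem, applied to the complexification, and bounded convergence.

\begin{lemma}[see \cite{BE,EL}]\label{linear}
Let $U$ be orthogonal, let $\xi\in H$, and let $(c_{nj})$ be a summation method for which $f_n$ converges pointwise on $\TT$. Then $\sum_jc_{nj}U^j\xi$ converges strongly. If $\lim f_n$ is the indicator function of $\{1\}$, then the limit is the orthogonal projection of $\xi$ onto $\ker(I-U)$.
\end{lemma}

The following classical estimates are needed only for the corollaries. We write $q_n$ for the $n$th prime, $\mu$ for the M\"obius function and $\varphi$ for Euler's function.

\begin{lemma}\label{sums}
\begin{enumerate}
\item[(i)] \cite{Weyl,Rhin} For every polynomial $P$ with integer coefficients and every $z\in\TT$, the averages $\frac1N\sum_{n=1}^Nz^{P(n)}$ and $\frac1N\sum_{n=1}^Nz^{P(q_n)}$ converge.
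\item[(ii)] \cite{BKQW} If $c>1$ is not an integer and $z\in\TT\setminus\{1\}$, then $\frac1N\sum_{n=1}^Nz^{\lfloor n^c\rfloor}\to0$.
\item[(iii)] \cite{Davenport} For every $k>0$, $\max_{z\in\TT}|\frac1N\sum_{n=1}^N\mu(n)z^n|=O((\log N)^{-k})$.
\item[(iv)] \cite{GT,FHK} For every $\eps>0$ there is an integer $W\ge1$ with the following property. If $1\le b\le W$ is coprime to $W$ and $M$ is large enough, then the uniform probability vector $(\lambda_j)$ on $\{0\le j<M: Wj+b\text{ is prime}\}$ satisfies
\[
\max_{z\in\TT}\Big|\sum_{j<M}\Big(\lambda_j-\frac1M\Big)z^j\Big|\le\eps .
\]
\end{enumerate}
\end{lemma}

Part (iv) is the $W$-trick of Green and Tao. The references state it for the Gowers $U^2$ norm, which controls the maximum above, and with the weight $\frac{\varphi(W)}{WM}\log(Wj+b)$ on the same set. These weights differ from $(\lambda_j)$ by $o(1)$ in $\ell^1$, by the prime number theorem for progressions.

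Our extremal example uses two further theorems.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(i)] \cite{Kirszbraun} A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.
\item[(ii)] \cite{Singer} If $q$ is prime and $n=q^2+q+1$, there is a set $S\subset\Z/n\Z$ with $q+1$ elements such that every nonzero residue equals $s-s'$ for exactly one pair $(s,s')\in S\times S$.
\end{enumerate}
\end{lemma}

\section{Main results}

\begin{theorem}\label{A}
Let $T:C\to C$ be nearly nonexpansive with respect to $\{a_n\}$, and let the orbit of $x\in C$ have diameter $D<\infty$. Let $\lambda_0,\dots,\lambda_{N-1}\ge0$ have sum $1$, and let $\eps>0$ satisfy
\begin{equation}\label{close}
\Big|\sum_{j<N}\lambda_jz^j-\frac1N\sum_{j<N}z^j\Big|\le\eps,\qquad z\in\TT.
\end{equation}
Then
\begin{equation}\label{main}
\Big\|\sum_{j<N}\lambda_jT^jx-\frac1N\sum_{j<N}T^jx\Big\|\le11\big(\eps D^2+Da_{\lceil\eps N\rceil}\big)^{1/2}.
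\end{equation}
In particular, the left-hand side is at most $11D\sqrt\eps$ when $T$ is nonexpansive.
\end{theorem}

\begin{proof}
Write $x_j=T^jx$, $c_j=\lambda_j-1/N$ and $g(t)=\|\sum_{j<N}c_jx_{j+t}\|^2$. We have to estimate $g(0)$. Note that $\sum c_j=0$.

If $\eps\ge1$, then $g(0)\le D^2\le\eps D^2$. If $\eps N<1$, then the Cauchy--Schwarz inequality and Parseval's identity give $g(0)\le D^2N\sum c_j^2\le D^2N\eps^2\le\eps D^2$. So assume $1/N\le\eps<1$, and put
\[
\ell=\lceil\eps N\rceil,\qquad b=2Da_\ell .
\]
Then $\eps N\le\ell\le2\eps N$ and $\ell\le N$. The proof has three steps.

\textbf{Step 1.} \emph{Every block of $\ell$ consecutive integers has $\lambda$-mass at most $10\eps$.}
Let the block start at $k$, and put
\[
\tau_j=\Big(1-\frac{|j-k|}{2\ell}\Big)_+=\int_0^1F_{2\ell}(\theta)\,e((j-k)\theta)\,d\theta .
\]
By \eqref{fejer} and \eqref{close}, $|\sum c_j\tau_j|\le\eps$. Hence $\sum\lambda_j\tau_j\le2\ell/N+\eps\le5\eps$. The claim follows because $\lambda_j\ge0$ and $\tau_j\ge1/2$ on the block.

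\textbf{Step 2.} \emph{There is an integer $t\in[\ell,2\ell)$ with $g(t)\le2\eps D^2$.}
Let $y_n=x_n-x_0$ for $\ell\le n<N+2\ell$, and let $y_n=0$ for all other $n\in\Z$. Parseval's identity for $H$-valued sequences gives
\[
\sum_{\ell\le t<2\ell}g(t)\le\sum_{t\in\Z}\Big\|\sum_{j<N}c_jy_{j+t}\Big\|^2\le\eps^2\sum_n\|y_n\|^2\le2N\eps^2D^2\le2\ell\eps D^2 .
\]
We fix such a $t$.

\textbf{Step 3.} \emph{Comparison of $g(0)$ with $g(t)$.}
Let $d(i,j)=\|x_i-x_j\|^2$. By \eqref{sq},
\begin{equation}\label{dmono}
d(i+s,j+s)\le d(i,j)+b,\qquad s\ge\ell .
\end{equation}
Since $\sum c_j=0$, we have $g(s)=-\frac12\sum_{i,j}c_ic_jd(i+s,j+s)$. This can be written as
\[
g(s)=E(s)-\frac12\sum_{i,j<N}\Big(\lambda_i\lambda_j+\frac1{N^2}\Big)d(i+s,j+s),
\]
where $E(s)=\frac1N\sum_{i,j<N}\lambda_i\,d(i+s,j+s)$. The weights in the displayed sum are nonnegative, so \eqref{dmono} yields
\begin{equation}\label{gE}
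g(0)\le g(t)+E(0)-E(t)+b.
\end{equation}

We estimate $E(0)-E(t)$ along each diagonal $j=i+h$, $|h|<N$. Put $d_h(i)=d(i,i+h)$ if $i\ge0$ and $i+h\ge0$, and $d_h(i)=D^2$ otherwise. Then $0\le d_h\le D^2$, and $d_h(i+s)\le d_h(i)+b$ for all $i\in\Z$ and $s\ge\ell$. In particular,
\[
\beta_k:=d_h((k-1)\ell)-d_h((k+4)\ell)+b\ge0 .
\]
If $k\ell\le i<(k+1)\ell$, then $i-(k-1)\ell\ge\ell$ and $(k+4)\ell-(i+t)\ge\ell$. Therefore
\[
d_h(i)-d_h(i+t)\le\beta_k+b .
\]
The blocks that meet $[0,N)$ are those with $0\le k<\lceil N/\ell\rceil$, and there are at most $2/\eps$ of them. Over these $k$ the sum telescopes, giving $\sum_k\beta_k\le5D^2+2b/\eps$. By Step 1,
\[
\sum_{i:\ 0\le i,\,i+h<N}\lambda_i\big(d_h(i)-d_h(i+t)\big)\le10\eps\sum_k\beta_k+b\le50\eps D^2+21b .
\]
There are fewer than $2N$ diagonals, so $E(0)-E(t)\le100\eps D^2+42b$. Together with \eqref{gE} and Step 2, this gives $g(0)\le102\eps D^2+86Da_\ell$, which implies \eqref{main}.
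\end{proof}

\begin{theorem}\label{B}
Let $q\ge3$ be prime, $N=2(q^2+q+1)$ and $\eps=1/(2\sqrt{q+1})$. There are a probability vector $(\lambda_j)_{j<N}$ satisfying \eqref{close}, a nonexpansive mapping $T$ of a Euclidean space with $T0=0$, and a point $x$ with $\|x\|=2$, such that
\[
\Big\|\sum_{j<N}\lambda_jT^jx-\frac1N\sum_{j<N}T^jx\Big\|\ge\frac{\sqrt\eps}4\ge\frac{D\sqrt\eps}{16},
\]
where $D$ is the diameter of the orbit of $x$. Thus $\sqrt\eps$ cannot be replaced by $o(\sqrt\eps)$ in Theorem~\ref{A}.
\end{theorem}

\begin{proof}
Let $n=N/2$ and let $S$ be as in Lemma~\ref{tools}(ii). We regard $1_S$ as an $n$-periodic function on $\Z$ and write $1_S(j)=\frac1n\sum_{k<n}\sigma_ke(jk/n)$. Then $\sigma_0=q+1$. For $0<k<n$, the difference property gives
\[
|\sigma_k|^2=q+1+\sum_{h=1}^{n-1}e(hk/n)=q.
\]

\textbf{Step 1.} \emph{The weights.} For $0\le j<N$ put
\[
\tau_j=1-\frac{|j-n|}n,\qquad c_j=\frac{\tau_j}2\Big(\frac{1_S(j)}{q+1}-\frac1n\Big),\qquad\lambda_j=\frac1N+c_j .
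\]
Then $\lambda_j\ge0$. Since $\tau_j+\tau_{j+n}=1$ for $0\le j<n$, we have
\begin{equation}\label{csum}
\sum_{j<N}c_j=0,\qquad\sum_{j<N}c_j1_S(j)=\frac12\Big(1-\frac{q+1}n\Big)\ge\frac14 .
\end{equation}
Moreover, by \eqref{fejer},
\[
\Big|\sum_{j<N}c_je(j\theta)\Big|\le\frac1{2n(q+1)}\sum_{k=1}^{n-1}|\sigma_k|F_n\Big(\theta+\frac kn\Big)\le\frac{\sqrt q}{2(q+1)}\le\eps .
\]
So $(\lambda_j)$ is a probability vector satisfying \eqref{close}.

\textbf{Step 2.} \emph{The orbit.} Let $\ell=\lfloor2\eps n\rfloor$, so that $\eps n\le\ell\le n/2$. For $t\in\Z/n\Z$ put $\alpha_t=(\ell-|t|)_+/n$, where $|t|$ is the distance from $t$ to $n\Z$. Take an orthonormal system consisting of vectors $u_t,u'_t$ for $t\in\Z/n\Z$ and $u''_j$ for $0\le j\le N$. Define
\[
y_j=\sum_{t\in\Z/n\Z}\sqrt{\alpha_t}\,1_S(j-t)\,u_t .
\]
By \eqref{fejer},
\[
\|y_j\|^2=\frac\ell{n^2}\sum_{k<n}\sigma_kF_\ell\Big(\frac kn\Big)e\Big(\frac{jk}n\Big)\le\frac{(q+1)\ell^2}{n^2}+\frac{\sqrt q\,\ell}n\le2 .
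\]
We may therefore set
\[
x_j=y_j+\sqrt{2-\|y_j\|^2}\;u'_{j\bmod n}+\sqrt{(N-j)/n}\;u''_j,\qquad0\le j\le N .
\]
These points are distinct and nonzero, and $\|x_j\|^2=2+(N-j)/n$ decreases from $4$.

Let $i,j<N$ be distinct. If $i\not\equiv j\pmod n$, there is exactly one residue $t$ with $i-t\in S$ and $j-t\in S$, and
\[
\|x_i-x_j\|^2=4-2\alpha_t+\frac{2N-i-j}n .
\]
Passing to $(i+1,j+1)$ replaces $t$ by $t+1$. Since $\alpha_{t+1}\ge\alpha_t-1/n$, the distance does not increase. If $i\equiv j\pmod n$, then $\|x_i-x_j\|^2=(2N-i-j)/n$, which decreases. Hence the mapping given by $0\mapsto0$ and $x_j\mapsto x_{j+1}$ for $j<N$ is nonexpansive. Let $T$ be an extension provided by Lemma~\ref{tools}(i), and let $x=x_0$. The orbit of $x$ stays in the ball of radius $2$, so $D\le4$. Finally, by \eqref{csum},
\[
\Big\langle\sum_{j<N}c_jT^jx,\,u_0\Big\rangle=\sqrt{\alpha_0}\sum_{j<N}c_j1_S(j)\ge\frac{\sqrt\eps}4 .\qedhere
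\]
\end{proof}

Theorem~\ref{B} shows that \eqref{vn} fails for nonlinear mappings with any fixed constant. In the weak topology, however, the difference between linear and nonlinear orbits disappears in the limit.

\begin{theorem}\label{C}
Let $T:C\to C$ be nearly nonexpansive with bounded orbits, and let $p$ be as in Lemma~\ref{center}. There are an orthogonal operator $U$ on $H$ and a nonexpansive mapping $R:C\to H$ with $RT=UR$ such that, for every $x\in C$,
\begin{equation}\label{model}
r_n:=T^nx-p-U^nRx\wto0 .
\end{equation}
Moreover, for every $x\in C$ there are numbers $\eta_m\to0$ with
\begin{equation}\label{rmono}
\ip{r_{i+t}}{r_{j+t}}\ge\ip{r_i}{r_j}-\eta_m,\qquad i,j,t\ge m.
\end{equation}
\end{theorem}

\begin{proof}
After a translation we may assume that $p=0$. For $x\in C$ write $x_n=T^nx$ if $n\ge0$ and $x_n=x$ if $n<0$. We use two sets of sequences indexed by $\Z$.
\begin{itemize}
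\item $\mathcal L(x)$ consists of the sequences $v$ for which there are $n_k\to\infty$ with $x_{n_k+t}\wto v_t$ for every $t\in\Z$.
\item $\mathcal B(x)$ consists of the sequences $w$ for which there are $v\in\mathcal L(x)$ and $m_l\to\infty$ with $v_{t-m_l}\wto w_t$ for every $t\in\Z$.
\end{itemize}
The orbit of $x$ lies in a closed ball of a closed separable subspace. With the product of the weak topologies, the two-sided sequences in this ball form a compact metrizable space, and $\mathcal L(x)$ is the set of cluster points of the forward shifts of $(x_n)$. So $\mathcal L(x)$ is closed. Both sets are invariant under shifts in either direction, and hence $\mathcal B(x)\subset\mathcal L(x)$. Let $\mathcal L$ and $\mathcal B$ be the unions of these sets over $x\in C$.

Passing to the weak limit in $j$ in \eqref{mono} gives
\begin{equation}\label{basic}
\ip{x_{i+t}}{v_{s+t}}\ge\ip{x_i}{v_s}-\delta_i(x,y),\qquad v\in\mathcal L(y),\ s\in\Z,\ t\ge i\ge1 .
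\end{equation}
The rest of the proof has five steps.

\textbf{Step 1.} \emph{If $u\in\mathcal L$ and $w\in\mathcal B$, then $\ip{u_t}{w_t}$ does not depend on $t$.}
Let $x_{n_k+t}\wto u_t$ and $v_{t-m_l}\wto w_t$ for all $t$, where $v\in\mathcal L(y)$. After passing to subsequences, the limits with the two sequences of times exchanged also exist:
\[
x_{m_l+t}\wto u'_t,\qquad v_{t-n_k}\wto w'_t,\qquad t\in\Z .
\]
Fix $s,t\in\Z$ and a large $k$. For all large $l$, inequality \eqref{basic} with the shift $m_l-n_k+t-s$ gives
\[
\ip{x_{m_l+t}}{v_{t-n_k}}\ge\ip{x_{n_k+s}}{v_{s-m_l}}-\delta_{n_k+s}(x,y).
\]
Letting $l\to\infty$ and then $k\to\infty$, we get $\ip{u'_t}{w'_t}\ge\ip{u_s}{w_s}$ for all $s,t$. The same argument with $(n_k)$ and $(m_l)$ exchanged gives $\ip{u_s}{w_s}\ge\ip{u'_t}{w'_t}$ for all $s,t$. So all these numbers are equal.

\textbf{Step 2.} \emph{Construction of $U$.}
Let $H_0$ be the closed linear span of $\{w_0:w\in\mathcal B\}$, and let $Q$ be the orthogonal projection onto $H_0$. Since $\mathcal B\subset\mathcal L$, Step 1 shows that $w_0\mapsto w_1$ preserves inner products. It therefore extends to a well-defined linear isometry $U$ of $H_0$. By the shift invariance of $\mathcal B$, this isometry is onto, and $U^tw_0=w_t$. We let $U$ be the identity on $H_0^\perp$.

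For $v\in\mathcal L$ and $w\in\mathcal B$, Step 1 gives $\ip{U^{-t}Qv_t}{w_0}=\ip{v_t}{w_t}=\ip{v_0}{w_0}$. Hence
\begin{equation}\label{Qv}
Qv_t=U^tQv_0,\qquad v\in\mathcal L,\ t\in\Z .
\end{equation}

\textbf{Step 3.} \emph{For $x\in C$, the vectors $\xi_n=U^{-n}Qx_n$ converge weakly to some $\xi\in H_0$, and}
\begin{equation}\label{unif}
\lim_{n\to\infty}\ \sup_{j\in\Z}|\ip{\xi_n-\xi}{U^jz}|=0,\qquad z\in H_0 .
\end{equation}
Fix $y\in C$ and write $\delta_n=\delta_n(x,y)$. Let $Z_y$ be the weak closure of $\{w_0:w\in\mathcal B(y)\}$. This set is weakly compact, and $UZ_y=Z_y$. Since $\ip{\xi_n}{w_0}=\ip{x_n}{w_n}$, inequality \eqref{basic} gives
\begin{equation}\label{ximono}
\ip{\xi_m}z\ge\ip{\xi_n}z-\delta_n,\qquad m\ge2n,\ z\in Z_y .
\end{equation}
So $\ip{\xi_n}z$ converges for each $z\in Z_y$. The sets $Z_y$ span a dense subspace of $H_0$ and $\{\xi_n\}$ is bounded. Thus $\xi_n\wto\xi$ for some $\xi\in H_0$.

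Next we argue as in Dini's theorem. By \eqref{ximono}, $\ip{\xi_n-\xi}z\le\delta_n$ on $Z_y$. Given $\gamma>0$, the weakly open sets $\{z:\ip{\xi_n-\xi}z>-\gamma\}$, taken over all $n$ with $\delta_n<\gamma$, cover $Z_y$. A finite subcover and \eqref{ximono} show that $\ip{\xi_m-\xi}z>-2\gamma$ on all of $Z_y$ for large $m$. So $\ip{\xi_n-\xi}z\to0$ uniformly on $Z_y$. As $UZ_y=Z_y$, this proves \eqref{unif} for $z\in Z_y$. The vectors $z$ satisfying \eqref{unif} form a closed subspace, so \eqref{unif} holds on $H_0$.

We define $Rx=\xi$. Then $RTx=URx$, and
\[
\|Rx-Ry\|\le\liminf_n\|T^nx-T^ny\|\le\|x-y\|.
\]
Taking $j=-n$ in \eqref{unif} gives
\begin{equation}\label{Qpart}
Qx_n-U^n\xi\wto0 .
\end{equation}
To obtain \eqref{model} it remains to prove that $(I-Q)x_n\wto0$. Every weak cluster point of $\{x_n\}$ is $v_0$ for some $v\in\mathcal L(x)$. So we fix such a $v$, put $\rho_t=(I-Q)v_t$, and show that $\rho_0=0$.

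\textbf{Step 4.} \emph{The function $\psi(i)=\LIM_t\ip{x_{i+t}}{\rho_t}$ tends to $0$ as $i\to\infty$.}
Every weak cluster point of $v_{-n}$, as $n\to\infty$, is $w_0$ for some $w\in\mathcal B$ and so lies in $H_0$. Hence
\begin{equation}\label{past}
\rho_{-n}\wto0\qquad(n\to\infty).
\end{equation}
Give the bounded two-sided sequences in $H$ the form $[f,g]=\LIM_{t\ge0}\ip{f_t}{g_t}$. Let $K$ be the Hilbert space obtained by dividing by the null vectors and completing. The shift $(Vf)_t=f_{t+1}$ induces an orthogonal operator on $K$. We regard $X=(x_t)$ and $\rho=(\rho_t)$ as elements of $K$, and let $K_0$ be the closed span of $\{V^sX:s\in\Z\}$.

By \eqref{mono}, $\lim_n\ip{x_n}{x_{n+h}}$ exists for every $h$. For finitely supported real $(c_s)$, weak lower semicontinuity of the norm therefore gives
\[
\Big\|\sum c_s\rho_s\Big\|\le\Big\|\sum c_sv_s\Big\|\le\lim_n\Big\|\sum c_sx_{n+s}\Big\|=\Big\|\sum c_sV^sX\Big\|_K .
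\]
So there is a linear contraction $J:K_0\to H$ with $JV^sX=\rho_s$ for all $s\in\Z$.

As in Foguel's decomposition of a linear contraction \cite{Foguel}, consider
\[
K_1=\{f\in K_0:V^nf\wto0\text{ as }n\to+\infty\}.
\]
This closed subspace is invariant under $V$ and $V^{-1}$. Hence the orthogonal projection $\Pi$ of $K_0$ onto $K_1$ commutes with $V$, and the vectors $V^s\Pi X$ span a dense subspace of $K_1$. For $h\in H$ and $s\in\Z$, \eqref{past} gives
\[
[V^nJ^*h,V^sX]=\ip h{\rho_{s-n}}\to0 .
\]
Thus $J^*H\subset K_1$, that is, $J=J\Pi$. It follows that for every $t$,
\[
\Big\|\sum c_s\rho_{s+t}\Big\|=\Big\|JV^t\sum c_sV^s\Pi X\Big\|\le\Big\|\sum c_sV^s\Pi X\Big\|_K .
\]
Squaring and applying $\LIM_t$, we get $\|\sum c_sV^s\rho\|_K\le\|\sum c_sV^s\Pi X\|_K$. So there is a linear contraction $J_1:K_1\to K$ with $J_1V^s\Pi X=V^s\rho$ for all $s$. Since $J_1^*X\in K_1$, we conclude that
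\[
\psi(i)=[X,V^{-i}\rho]=[X,J_1V^{-i}\Pi X]=[V^iJ_1^*X,\Pi X]\to0 .
\]

\textbf{Step 5.} \emph{Conclusion.}
Write $\delta_i=\delta_i(x,x)$. By \eqref{basic} and \eqref{Qv}, for $t\ge i\ge1$,
\[
\ip{x_i}{v_0}-\delta_i\le\ip{x_{i+t}}{v_t}=\ip{x_{i+t}}{\rho_t}+\ip{U^i\xi_{i+t}}{v_0}.
\]
Applying $\LIM_t$ and using $\xi_n\wto\xi$, we obtain
\[
\ip{x_i-U^i\xi}{v_0}\le\psi(i)+\delta_i .
\]
Let $i\to\infty$ along a sequence for which $x_i\wto v_0$. By \eqref{Qpart}, $x_i-U^i\xi\wto\rho_0$ along it. Step 4 then gives $\|\rho_0\|^2=\ip{\rho_0}{v_0}\le0$. This proves \eqref{model}.

Finally, \eqref{unif} with $z=\xi$ shows that $\kappa_m=\sup_{n\ge m,\,j\in\Z}|\ip{r_n}{U^j\xi}|$ tends to $0$. For $i,j\ge m$ we have
\[
\big|\ip{x_i}{x_j}-\ip{U^i\xi}{U^j\xi}-\ip{r_i}{r_j}\big|\le2\kappa_m .
\]
The term $\ip{U^i\xi}{U^j\xi}$ depends only on $i-j$. So \eqref{mono} gives \eqref{rmono} with $\eta_m=\delta_m+4\kappa_m$.
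\end{proof}

\begin{remark}
Weak convergence cannot be replaced by strong convergence in \eqref{model}. Otherwise Lemma~\ref{linear} would make all Ces\`aro means converge strongly, contrary to Remark~\ref{known}.

The theorem also explains hypothesis \eqref{ar}. Under that hypothesis $U^n(I-U)Rx\wto0$, so $\ip{U^nRx}h\to0$ for every $h\perp\ker(I-U)$. Hence the powers $T^nx$ themselves converge weakly. For nonexpansive mappings this is a theorem of Bruck \cite{Bruck}.
\end{remark}

We can now describe all the summation methods for which the nonlinear ergodic theorem holds.

\begin{corollary}\label{c1}
Let $(c_{nj})$ be a summation method. Let $T$ range over the nearly nonexpansive mappings with bounded orbits on subsets of Hilbert spaces, and let $x$ range over the domain of $T$.
\begin{enumerate}
\item[(i)] The means $\sum_jc_{nj}T^jx$ converge weakly for all $T$ and $x$ if and only if $f_n(z)$ converges for every $z\in\TT$.
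\item[(ii)] They converge weakly to the weak limit of the Ces\`aro means, for all $T$ and $x$, if and only if $f_n(1)\to1$ and $f_n(z)\to0$ for every $z\in\TT\setminus\{1\}$. This limit is a fixed point of $T$ when $C$ is closed and convex and $T$ is demicontinuous.
\end{enumerate}
\end{corollary}

\begin{proof}
For necessity, let $T$ be multiplication by $z$ on $\mathbb C=\mathbb R^2$, and let $x=1$. For sufficiency, apply Theorem~\ref{C} with $p$ the barycenter of the orbit of $x$ itself, and put $\xi=Rx$. Then
\[
\sum_jc_{nj}T^jx=f_n(1)p+\sum_jc_{nj}U^j\xi+\sum_jc_{nj}r_j .
\]
The last sum tends weakly to $0$, by \eqref{model} and the definition of a summation method. So (i) follows from Lemma~\ref{linear}.

In case (ii) the limit is $p+\bar\xi$, where $\bar\xi$ is the projection of $\xi$ onto $\ker(I-U)$. By \eqref{model} and the choice of $p$,
\[
\|\bar\xi\|^2=\LIM_j\ip{U^j\xi}{\bar\xi}=\LIM_j\ip{T^jx-p}{\bar\xi}=0 .
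\]
So the limit is $p$ for every such method, including the Ces\`aro method. Lemma~\ref{center} gives the last assertion.
\end{proof}

\begin{corollary}\label{c2}
Let $T:C\to C$ be nearly nonexpansive with bounded orbits, let $x\in C$, and let $P$ be a nonconstant polynomial with nonnegative integer coefficients. Then
\[
\frac1N\sum_{n=1}^NT^{P(n)}x\qquad\text{and}\qquad\frac1N\sum_{n=1}^NT^{P(q_n)}x
\]
converge weakly. If $c>1$ is not an integer, then $\frac1N\sum_{n=1}^NT^{\lfloor n^c\rfloor}x$ converges weakly to the same point as the Ces\`aro means.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{c1} with parts (i) and (ii) of Lemma~\ref{sums}.
\end{proof}

Theorem~\ref{A} gives estimates in norm that are uniform in the mapping. M\"obius weights for linear operators are studied by El Abdalaoui and Lin \cite{AL}.

\begin{corollary}\label{c3}
Let $T:C\to C$ be nonexpansive, and let $x\in C$ satisfy $\|T^nx\|\le M$ for all $n$. For all $w_1,\dots,w_N\in[-1,1]$,
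\[
\Big\|\frac1N\sum_{n=1}^Nw_nT^nx\Big\|\le45M\,\max_{z\in\TT}\Big|\frac1N\sum_{n=1}^Nw_nz^n\Big|^{1/2}.
\]
In particular, for every $k>0$ there is a constant $B_k$, depending only on $k$, such that $\|\frac1N\sum_{n=1}^N\mu(n)T^nx\|\le B_kM(\log N)^{-k}$ for $N\ge2$.
\end{corollary}

\begin{proof}
Let $\eps=\max_z|\frac1N\sum w_nz^n|$, which we may assume positive, and let $\bar w=\frac1N\sum w_n$. Then $|\bar w|\le\eps\le1$. The numbers $\lambda_j=\frac1N+\frac{w_{j+1}-\bar w}{2N}$ form a probability vector satisfying \eqref{close}. Theorem~\ref{A}, applied at $Tx$ with $D\le2M$, gives $\|\frac1N\sum(w_n-\bar w)T^nx\|\le44M\sqrt\eps$. The term containing $\bar w$ has norm at most $M\sqrt\eps$. The last assertion follows from Lemma~\ref{sums}(iii).
\end{proof}

Our last result uses Theorems~\ref{A} and~\ref{C} together.

\begin{corollary}\label{c4}
Let $T:C\to C$ be nearly nonexpansive with bounded orbits, and let $x\in C$. The following are equivalent.
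\begin{enumerate}
\item[(a)] $\frac1N\sum_{n<N}T^nx$ converges strongly.
\item[(b)] $\frac1N\sum_{n<N}w_nT^nx$ converges strongly for every bounded real sequence $\{w_n\}$ such that $\frac1N\sum_{n<N}w_nz^n$ converges for all $z\in\TT$.
\item[(c)] $\frac1N\sum_{n=1}^NT^{q_n}x$ converges strongly.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $r_n$ be as in Theorem~\ref{C}. In each case the averages of $p+U^nRx$ converge strongly by Lemmas~\ref{linear} and~\ref{sums}(i), and the averages of $r_n$ tend weakly to $0$. So each statement is equivalent to the corresponding averages of $r_n$ tending to $0$ in norm. Let $\bar r_N=\frac1N\sum_{n<N}r_n$, and let $\tilde r_N$ be the average of $r_n$ over the primes $n<N$.

For $j\ge i\ge2m$, inequality \eqref{rmono} gives $\ip{r_i}{r_j}\ge\ip{r_m}{r_{m+j-i}}-\eta_m$. For fixed $m$, the inner product on the right tends to $0$ as $j-i\to\infty$. Hence the mean of the negative parts of $\ip{r_i}{r_j}$ over $i,j<N$ tends to $0$, and
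\[
\frac1{N^2}\sum_{i,j<N}|\ip{r_i}{r_j}|=\|\bar r_N\|^2+o(1).
\]
Consequently (a) implies
\begin{equation}\label{bdd}
\frac1N\sum_{n<N}w_nr_n\to0\quad\text{for every bounded sequence }\{w_n\}.
\end{equation}
So (a) implies (b), and the converse is trivial.

Now fix $\eps>0$ and take $W$ from Lemma~\ref{sums}(iv). Put $\nu_n=W/\varphi(W)$ if $n$ is coprime to $W$, and $\nu_n=0$ otherwise. For each $b\in[1,W]$ coprime to $W$, apply Theorem~\ref{A}, with the weights of Lemma~\ref{sums}(iv), to $T^W$ at $T^bx$ and to $U^W$ at $U^bRx$. The primes are equidistributed among these residue classes. Subtracting and averaging over $b$, we obtain
\begin{equation}\label{Wtrick}
\limsup_N\Big\|\tilde r_N-\frac1N\sum_{n<N}\nu_nr_n\Big\|\le L\sqrt\eps,
\end{equation}
where $L$ does not depend on $\eps$. Together with \eqref{bdd}, this shows that (a) implies (c).

For the converse, let $\Gamma_N=\ip{\frac1N\sum_{n<N}\nu_nr_n}{\bar r_N}$. Fix $s\ge m$. Shifting both summation indices by $s$ changes $\Gamma_N$ by $o(1)$. Since $\nu$ is nonnegative and periodic with mean $1$, \eqref{rmono} gives
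\[
\Gamma_N=\frac1{N^2}\sum_{i,j<N}\nu_{i+s}\ip{r_{i+s}}{r_{j+s}}+o(1)\ge\frac1{N^2}\sum_{i,j<N}\nu_{i+s}\ip{r_i}{r_j}-\eta_m-o(1).
\]
Averaging over $W$ consecutive values of $s$ yields $\|\bar r_N\|^2\le\Gamma_N+\eta_m+o(1)$. If (c) holds, then \eqref{Wtrick} gives
\[
\limsup_N\|\bar r_N\|^2\le L\sqrt\eps\,\sup_n\|r_n\|+\eta_m .
\]
Since $m$ and $\eps$ are arbitrary, (a) follows.
\end{proof}

Theorem~\ref{A} uses the one-sided bound $c_j\ge-1/N$ on the coefficients. Without it, the following problem remains.

\begin{remark}
Let $K_N$ be the least factor by which the right-hand side of \eqref{vn} must be multiplied for the inequality to hold for all real coefficients and all nonexpansive mappings with $T0=0$. Theorem~\ref{B} and Bertrand's postulate give $K_N\ge cN^{1/8}$ for some $c>0$, while the Cauchy--Schwarz inequality gives $K_N\le N^{1/2}$. We do not know the order of growth of $K_N$.
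\end{remark}

\end{document}
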